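\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbf R}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathbf U}
\newcommand{\W}{\mathcal W}
\newcommand{\ve}{\varepsilon}
\newcommand{\da}[1]{|#1|_{\mathcal A}}
\newcommand{\dup}{\overline{\mathbf d}(\pi)}
\newcommand{\dlo}{\underline{\mathbf d}(\pi)}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\title{Global Stabilization on Manifolds\\ with First Order Sampling Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malisoff, Krichman, and Sontag proved that a locally Lipschitz system on a manifold which is globally asymptotically controllable to a compact set has a feedback that stabilizes it in the sample and hold sense. Under the same hypotheses, we construct a feedback whose admissible sampling period is, on bounded sets, proportional to the size of the disturbances that the system can reject. The usual aiming constructions give the square of this size. One memoryless feedback serves for all accuracies and all sufficiently fine partitions, however irregular, and no convexity is assumed. The linear order is the best possible for this class of systems. If the system is also exponentially controllable near the target, then small sampling steps of length at most $\delta$ leave an error $O(\delta)$, uniformly for bounded initial states.
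\end{abstract}

\section{Introduction}\label{sec1}

We consider fully nonlinear control systems
\begin{equation}\label{sys}
\dot x=f(x,u),\qquad x\in\X,\quad u\in\U,
\end{equation}
on a smooth manifold $\X$ of dimension $n\ge1$. The input set $\U$ is a locally compact metric space. The map $f$ is continuous, and it is Lipschitz in $x$ on each compact subset of $\X\times\U$. We are interested in systems that are globally asymptotically controllable (GAC) to a nonempty compact set $\A\subseteq\X$.

Such a system need not have a continuous stabilizing feedback. Clarke, Ledyaev, Sontag, and Subbotin (CLSS) showed that on $\R^n$ it always has a discontinuous one, if the feedback is evaluated at sampling times and held constant between them \cite{CLSS}. Malisoff, Krichman, and Sontag extended this to all manifolds \cite{MKS}. Related work treats observation and actuator errors \cite{CLRS,KST,MRS,S99}, feedbacks with more regular discontinuities \cite{AB,R02,RT}, hybrid feedbacks \cite{GPT}, and unbounded controls \cite{LM}.

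The theorems of \cite{CLSS,MKS} guarantee any given accuracy once the sampling is fast enough, but they do not say how fast. Explicit bounds can be obtained from the aiming and inf-convolution constructions of \cite{CLRS,CLSS,KST,OBS}, which descend from the extremal aiming of Krasovskii and Subbotin \cite{KS}. Let $\ve$ be the size of the additive disturbances that can be overcome in the region of interest. For a Lipschitz control-Lyapunov function, one can think of $\ve$ as its rate of decay divided by its Lipschitz constant. Aiming then calls for a sampling period of order $\ve^2$. For an exponentially controllable system, this means an error of order $\sqrt\delta$ at period $\delta$. We know of no earlier bound of better order for general systems and arbitrary partitions, even on $\R^n$.

We prove that a period of order $\ve$ suffices, under the hypotheses of \cite{MKS}. Here $\ve$ may be the margin of any causal controller, even one that acts in continuous time and measures the disturbance. Our feedback also retains any prescribed fraction $1-\eta<1$ of that margin. Examples show that the linear order cannot be improved for this class of systems.

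The construction looks ahead by a time $H$ of order $\ve$. We select a convexified velocity that would lead, in time $H$, close to the best available point. By Carath\'eodory's theorem this velocity is a mixture of $n+1$ actual ones, and we apply the control with the largest weight. That control is owed a time of at least $H/(n+1)$. Holding it for any shorter time just uses up part of the mixture, so the quadratic error of aiming never arises. The use of linear dependence to keep a bounded number of fractional decisions open is familiar from vector balancing \cite{BG}. First order rounding of relaxed open loop controls on a given grid appears in \cite{SBD,Sa}. We also borrow stable bridges from \cite{KS}, the patching of feedbacks on shells from \cite{CLSS}, and the treatment of observation errors as disturbances from \cite{CLRS,S99}. What is new is a first order rule that has no memory and no knowledge of the partition.

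Section \ref{sec2} reviews sample and hold solutions and the theorem to be improved. Section \ref{sec3} introduces disturbance margins and estimates them. The main theorem is proved in Section \ref{sec4}. The examples in Section \ref{sec5} show that its orders are sharp and that the classical feedback can miss them. Section \ref{sec6} treats large actuator errors and the role of the dimension.

\section{The CLSS Theorem and Its Sampling Rate}\label{sec2}

As in \cite{MKS}, we use the Whitney Embedding Theorem to regard $\X$ as a closed submanifold of some $\R^p$. We write $|\cdot|$ for the Euclidean norm, $\da{x}$ for the Euclidean distance from $x$ to $\A$, and $P_x$ for the orthogonal projection of $\R^p$ onto $T_x\X$. The sets
\[
\X(s)=\{x\in\X:\da{x}\le s\},\qquad s>0,
\]
are compact, exhaust $\X$, and form a base of neighborhoods of $\A$. Controls are measurable functions, and $\|\cdot\|$ is the essential supremum. Following \cite{CLSS}, we call a set of control values bounded if it is relatively compact. A function $\beta(s,t)$ is of class $\mathcal{KL}$ if it is continuous and strictly increasing in $s$, vanishes at $s=0$, and decreases to $0$ as $t\to\infty$.

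\begin{definition}\label{gac}
The system \eqref{sys} is \emph{GAC to $\A$} if there are $\beta\in\mathcal{KL}$ and a nondecreasing family of compact sets $\U(s)\subseteq\U$ such that each $\xi\in\X(s)$ has a $\U(s)$-valued control whose trajectory from $\xi$ satisfies $\da{x(t)}\le\beta(\da{\xi},t)$ for all $t\ge0$.
\end{definition}

In \cite{MKS}, GAC on a manifold is phrased with neighborhoods of $\A$. We only use the finite time steering property in Lemma \ref{open} below. By compactness, this also follows from the neighborhood formulation, with the usual understanding that one control provides both the convergence and the bound on the overshoot.

A \emph{feedback} is a locally bounded map $k:\X\to\U$. A \emph{partition} $\pi$ is a sequence $0=t_0<t_1<\cdots$ tending to infinity. The supremum and infimum of its steps $t_{i+1}-t_i$ are denoted by $\dup$ and $\dlo$.

\begin{definition}\label{pisol}
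Let $\kappa\ge0$, and let $w:[0,\infty)\to\R^p$ be bounded and measurable. A \emph{$\pi$-solution} from $\xi$, with noise ratio $\kappa$ and disturbance $w$, is a continuous curve with $x(0)=\xi$ that is built as follows. At time $t_i$, choose any $y_i\in\X$ with $|y_i-x(t_i)|\le\kappa\,\dlo$, and solve
\begin{equation}\label{closed}
\dot x=f(x,k(y_i))+P_xw(t),\qquad t_i\le t\le t_{i+1}.
\end{equation}
It is \emph{well defined} if it exists for all $t\ge0$. When $\kappa=0$ and $w=0$, we call it a \emph{$\pi$-trajectory}.
\end{definition}

\begin{definition}\label{sstab}
A feedback \emph{s-stabilizes} \eqref{sys} to $\A$ if for all $0<r<R$ there are positive numbers $\delta(r,R)$, $T(r,R)$, and $M(R)$, with $M(R)\to0$ as $R\to0$, for which the following holds. Every $\pi$-trajectory with $\dup<\delta(r,R)$ and $\da{\xi}<R$ is well defined, lies in $\X(M(R))$ at all times, and lies in $\X(r)$ for $t\ge T(r,R)$.
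\end{definition}

The result to be improved is the following. We do not use it in our proofs.

\begin{theorem}[\cite{MKS}]\label{old}
Every system \eqref{sys} that is GAC to $\A$ has an s-stabilizing feedback.
\end{theorem}

For comparison, we recall informally how aiming limits the period. Suppose that $f$ has speed at most $m$ and Lipschitz constant $\Lambda$. Let the state be at distance $a$ from a set that can be kept invariant against disturbances of size $\ve$. If one aims at the nearest point of the set for a time $h$, the squared distance increases by at most
\[
2h(\Lambda a^2-\ve a)+O(m^2h^2).
\]
Even for the best $a$, this bound is negative only when $h$ is at most of order $\ve^2/(\Lambda m^2)$.

\section{Disturbance Margins on Manifolds}\label{sec3}

We measure the robustness of controllability by means of the system
\begin{equation}\label{dist}
\dot z=f(z,u)+P_zw,\qquad \|w\|\le\ve.
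\end{equation}
A \emph{strategy} assigns a control to each such disturbance $w$. It must be nonanticipating: if two disturbances agree almost everywhere on $[0,t]$, then so do their controls. Open loop controls and sampled feedbacks are special cases. Robust controllability by strategies is studied systematically in \cite{G}. A \emph{scale} is a number $s=2^j$ with $j$ an integer.

\begin{definition}\label{profile}
Suppose that to each scale $s$ we assign an overshoot bound $\rho(s)\ge s$, a nonempty compact set $\U(s)\subseteq\U$, a time $\tau(s)>0$, and a \emph{margin} $\ve(s)\in(0,s]$. A pair $(z,t)\in\X\times[0,\tau(s)]$ is \emph{winning at scale $s$} if there is a strategy with $\U(s)$-valued controls that does the following. For every $w$ with $\|w\|\le\ve(s)$, the solution of \eqref{dist} from $z$ reaches $\X(s/4)$ at some time $t'\le t$ and stays in $\X(\rho(s))$ on $[0,t']$.

We call the assignment a \emph{profile} if $\rho$ and $\U(\cdot)$ are nondecreasing, $\rho(s)\to0$ as $s\to0$, and $(\xi,\tau(s))$ is winning at scale $s$ for every $s$ and every $\xi\in\X(s)$.
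\end{definition}

Every GAC system has a profile, with margins that can be computed from open loop data.

\begin{lemma}\label{open}
Suppose that each point of $\X(s)$ can be steered by \eqref{sys} to $\X(s/8)$ in time at most $\tau(s)$, where $\tau(s)\ge1$, using a $\U(s)$-valued control and without leaving $\X(\rho(s)-s/8)$. Let $L=L(s)\ge0$ satisfy
\[
(f(x,u)-f(y,u))\cdot(x-y)\le L|x-y|^2\qquad\text{for }x,y\in\X(\rho(s)),\ u\in\U(s).
\]
Then all pairs in $\X(s)\times\{\tau(s)\}$ are winning for the margin
\begin{equation}\label{explicit}
\ve(s)=\frac s8\left(\int_0^{\tau(s)}e^{Lt}\,dt\right)^{-1}.
\end{equation}
In particular, if \eqref{sys} is GAC to $\A$, then it has a profile.
\end{lemma}

\begin{proof}
Use the steering control, whatever the disturbance. By Gronwall's inequality, the disturbed and undisturbed solutions differ by at most $\ve(s)\int_0^te^{Lt'}dt'$ while both are in $\X(\rho(s))$. This is less than $s/8$ for $t<\tau(s)$. The disturbed solution therefore stays in $\X(\rho(s))$ and reaches $\X(s/4)$ in time. For a GAC system, take $\rho(s)=\beta(s,0)+s$ and any $\tau(s)\ge1$ with $\beta(s,\tau(s))\le s/8$.
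\end{proof}

A Lipschitz control-Lyapunov function may give larger margins.

\begin{lemma}\label{clf}
Let $V:\X\to[0,\infty)$ be continuous and proper, with zero set $\A$. Put
\[
Z=\{x\in\X:V(x)\le\max\nolimits_{\X(s)}V\},\qquad \rho(s)=s+\max\nolimits_{x\in Z}\da{x}.
\]
Suppose that $V$ has Lipschitz constant $\ell>0$ on the band $\{s/8\le\da{x}\le\rho(s)\}$. Suppose also that there is $\gamma>0$ such that, for all sufficiently small $h>0$, each $\xi\in Z\setminus\X(s/4)$ has a $\U(s)$-valued control with $V(x(h))\le V(\xi)-\gamma h$. Then, for some $\tau(s)$, all pairs in $\X(s)\times\{\tau(s)\}$ are winning for the margin $\ve(s)=\min\{s,\gamma/(2\ell)\}$.
\end{lemma}

\begin{proof}
At each multiple of $h$, read the state and apply its control for a time $h$. If $h$ is small, the disturbed and undisturbed arcs stay in the band, and their endpoints differ by at most $\frac32\ve(s)h$. Thus $V$ drops by at least $\gamma h/4$ in each round, until the state is in $\X(s/4)$.
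\end{proof}

We attach three more quantities to a profile. The first is the speed bound
\[
m(s)=\max\bigl\{s,\ \max\{|f(x,u)|:x\in\X(2\rho(s)),\ u\in\U(s)\}\bigr\}.
\]
The second is a nondecreasing function $\Lambda(s)\ge\max\{1,m(s)\}$ such that, for all $x,y\in\X(2\rho(s))$ and $u\in\U(s)$,
\begin{gather}
|f(x,u)-f(y,u)|\le\Lambda(s)|x-y|,\qquad |P_x-P_y|\le\Lambda(s)|x-y|,\label{lip}\\
|y-x|\le2|P_x(y-x)|\quad\text{whenever }|y-x|\le1/\Lambda(s).\label{flat}
\end{gather}
Here $|P_x-P_y|$ is the operator norm. Condition \eqref{flat} can be met because the normal component of $y-x$ at $x$ is $O(|y-x|^2)$ on compact subsets of $\X$. Both $m$ and $\Lambda$ stay bounded as $s\to0$, and neither involves $\ve$ or $\tau$. Finally, for a scale $r$ we let $r^-$ be the largest scale with $2\rho(r^-)\le r$. Then $r^-<r$.

\section{First Order CLSS Theorem on Manifolds}\label{sec4}

We can now state the main result.

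\begin{theorem}\label{main}
Suppose that \eqref{sys} has a profile, as it does whenever it is GAC to $\A$. Fix any profile and any $\eta\in(0,1)$, and put
\begin{equation}\label{delta}
\delta(s)=\frac{\eta\,\ve(s)}{50(n+1)\Lambda(s)^2\,m(s)}.
\end{equation}
There is a feedback $k$ with the following property. Let $r\le R$ be scales, and let $\pi$, $\kappa$, and $w$ satisfy
\begin{equation}\label{cond}
\dup\le\delta(s)\quad\text{and}\quad\|w\|+2\kappa\le(1-\eta)\ve(s)\qquad\text{for all scales }s\in[r^-,R].
\end{equation}
Then every $\pi$-solution from a point of $\X(R/2)$ is well defined and satisfies
\begin{equation}\label{concl}
\da{x(t)}\le2\rho(R)\ \text{ for }t\ge0,\qquad
\da{x(t)}\le2\rho(r)\ \text{ for }t\ge\sum_{r<s\le R}\tau(s),
\end{equation}
where the sum is over scales. In particular, $k$ s-stabilizes \eqref{sys} to $\A$.
\end{theorem}

We first build a feedback for one scale $s$, and we omit the argument $s$ from $\rho,\tau,\ve,m,\Lambda,\delta$. Set
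\[
a=\frac{\eta\ve}{50\Lambda^2},\qquad H=\frac am=(n+1)\delta.
\]
Since $\ve\le s\le m\le\Lambda$ and $n\ge1$, we have
\begin{equation}\label{small}
a\le\frac s{50},\qquad a\le\frac1{50\Lambda},\qquad 2m\delta\le a.
\end{equation}
Let $\W\subseteq\X(\rho)\times[0,\tau]$ be the closure of the set of winning pairs. Let $F(x)$ be the convex hull of $f(x,\U(s))$, which is a compact subset of $T_x\X$. A \emph{witness} for $x\in\X$ is a triple $(z,t,v)$ such that
\begin{equation}\label{witness}
(z,t)\in\W,\qquad v\in F(x),\qquad |z-x|\le4a,\qquad |P_x(z-x)-Hv|\le a.
\end{equation}
Let $\Omega_s$ be the set of points that have a witness. If $x\in\X(s)$, then $(x,\tau,v)$ is a witness for any $v\in F(x)$, because $Hm=a$. Hence
\begin{equation}\label{sandwich}
\X(s)\subseteq\Omega_s\subseteq\X(\rho(s)+s/10).
\end{equation}

The witnesses for a point $x\in\Omega_s$ form a compact set. Choose one with the least $t$, and call this least value $\theta_s(x)\in[0,\tau]$. By Carath\'eodory's theorem in $T_x\X$, its velocity can be written as
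\begin{equation}\label{cara}
v=\sum_{j=0}^n\lambda_jf(x,u_j),\qquad u_j\in\U(s),\quad\lambda_j\ge0,\quad\sum_{j=0}^n\lambda_j=1,\quad\lambda_0\ge\frac1{n+1}.
\end{equation}
Define $k_s(x)=u_0$. Theorem \ref{main} rests on the following lemma.

\begin{lemma}\label{key}
Let $x\in\Omega_s$ with $\da{x}>s/2$, and let $0<h\le\delta$. If $x'\in\X$ satisfies
\begin{equation}\label{step}
|x'-x-hf(x,k_s(x))|\le(1-\eta/2)\ve h,
\end{equation}
then $x'\in\Omega_s$ and $\theta_s(x')\le\theta_s(x)-h$.
\end{lemma}

\begin{proof}
Let $(z,t,v)$ be the chosen witness for $x$. We construct a witness $(z',t-h,v')$ for $x'$. By \eqref{step} and \eqref{small},
\begin{equation}\label{move}
|x'-x|\le2mh\le a.
\end{equation}
All points of $\X$ used below lie in $\X(2\rho)$, so \eqref{lip} and \eqref{flat} apply to them. Put
\[
q=P_x(z-x)-Hv\in T_x\X,\qquad w_0=-\frac\ve a\,q.
\]
Then $|q|\le a$ and $|w_0|\le\ve$.

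We first advance $z$. Suppose for the moment that $(z,t)$ is winning. Play its strategy against the constant disturbance $w_0$, and let $z(\cdot)$ and $u(\cdot)$ be the resulting solution and control. Until it reaches $\X(s/4)$, this solution lies in $\X(\rho)$ and has speed at most $m+\ve\le2m$. Since $\da{z}>s/2-4a>s/4+2a$ and $2mh\le a$, it does not reach $\X(s/4)$ during $[0,h]$. Set $z'=z(h)$. Then $t>h$, and $(z',t-h)$ is winning: one answers a disturbance by prefixing it with $w_0$ on $[0,h]$, applying the old strategy, and discarding the initial interval. The mean
\[
\bar v=\frac1h\int_0^hf(x',u(t'))\,dt'
\]
belongs to $F(x')$. On $[0,h]$ we have $|z(\cdot)-x|\le5a$ and $|z(\cdot)-x'|\le6a$. Since $P_xw_0=w_0$, it follows from \eqref{lip} that
\begin{equation}\label{guide}
|z'-z|\le a,\qquad |z'-z-h\bar v-hw_0|\le(6\Lambda a+5\Lambda a\ve)h\le11\Lambda^2ah.
\end{equation}
For a general $(z,t)\in\W$, apply this argument, with the same $w_0$, to winning pairs converging to $(z,t)$. The estimates then hold up to errors that tend to zero. Passing to a subsequence, we again obtain $(z',t-h)\in\W$ and $\bar v\in F(x')$ satisfying \eqref{guide}.

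Next we update the mixture \eqref{cara}. Define $v'$ by
\begin{equation}\label{update}
Hv'=(H\lambda_0-h)f(x',u_0)+\sum_{j=1}^nH\lambda_jf(x',u_j)+h\bar v.
\end{equation}
The coefficients sum to $H$. They are nonnegative because $H\lambda_0\ge\delta\ge h$. Thus $v'\in F(x')$. By \eqref{lip} and \eqref{move},
\begin{equation}\label{drift}
|Hv'-Hv+hf(x,u_0)-h\bar v|\le H\Lambda\cdot2mh=2\Lambda ah.
\end{equation}
When we combine \eqref{step}, \eqref{guide}, and \eqref{drift}, the terms $hf(x,u_0)$ and $h\bar v$ cancel. What remains is
\begin{equation}\label{balance}
z'-x'-Hv'=b+E,\qquad b:=z-x-Hv+hw_0,\qquad |E|\le13\Lambda^2ah+(1-\eta/2)\ve h.
\end{equation}
Since $\ve h\le a$, we have $|b|\le6a$ and
\[
|P_xb|=|q+hw_0|=(1-\ve h/a)|q|\le a-\ve h.
\]
Also $|P_{x'}-P_x|\le2\Lambda mh\le2\Lambda^2h$. Apply $P_{x'}$ to \eqref{balance}, and recall that $v'\in T_{x'}\X$ and $25\Lambda^2a=\eta\ve/2$. This gives
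\[
|P_{x'}(z'-x')-Hv'|\le(a-\ve h)+12\Lambda^2ah+13\Lambda^2ah+(1-\eta/2)\ve h=a.
\]
Finally, $|z'-x'|\le6a\le1/\Lambda$, so \eqref{flat} gives $|z'-x'|\le2(Hm+a)=4a$. All four conditions in \eqref{witness} hold for $x'$ and $(z',t-h,v')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $x\notin\A$, let $\sigma(x)$ be the least scale $s$ with $x\in\Omega_s$. It exists by \eqref{sandwich}, because $\rho(s)\to0$ as $s\to0$. Since $x\notin\Omega_{\sigma(x)/2}$, we have $\da{x}>\sigma(x)/2$. Define
\[
k(x)=k_{\sigma(x)}(x).
\]
On $\A$, put $\sigma=0$, and let $k$ be a fixed element of the intersection of the nested compact sets $\U(s)$. On $\X(s)$ we have $\sigma\le s$, so $k$ takes values in $\U(s)$ there. Hence $k$ is a feedback.

Assume \eqref{cond}, and consider a $\pi$-solution from $\X(R/2)$ with observations $y_i$. Write $\sigma_i=\sigma(y_i)$. The first observation error is at most $\ve(R)\delta(R)\le R/2$, so $\sigma_0\le R$.

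Suppose that the solution exists up to $t_i$ and that $\sigma_i\le R$. Put $h=t_{i+1}-t_i$ and $s=\max\{\sigma_i,r^-\}$, and use the constants of the scale $s$. Then $\da{y_i}\le\rho(s)+s/10$ and $k(y_i)\in\U(s)$. Each observation error is at most $\kappa h$. As long as the solution remains in $\X(2\rho(s))$ during this step,
\[
|x(t)-y_i|\le(\kappa+m+\|w\|)h\le2mh\le a\le s/50.
\]
It therefore exists and remains in $\X(2\rho(s))$ for the whole step. Similarly, $|y_{i+1}-y_i|\le2mh\le a$, so $y_{i+1}\in\X(2\rho(s))$. Moreover,
\begin{equation}\label{observed}
|y_{i+1}-y_i-hf(y_i,k(y_i))|\le(2\kappa+\|w\|+\Lambda a)h\le(1-\eta+\eta/50)\ve h.
\end{equation}

There are two cases. If $\sigma_i\ge r^-$, then $s=\sigma_i$, and Lemma \ref{key} applies to $y_i$ and $y_{i+1}$. It gives
\begin{equation}\label{descent}
\sigma_{i+1}\le\sigma_i,\qquad\theta_s(y_{i+1})\le\theta_s(y_i)-h.
\end{equation}
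If $\sigma_i<r^-$, then $y_{i+1}\in\X(2\rho(r^-))\subseteq\X(r)$, so $\sigma_{i+1}\le r$. In both cases $\sigma_{i+1}\le\max\{\sigma_i,r\}\le R$. By induction, the solution is well defined and satisfies the first bound in \eqref{concl}.

For each scale $s\in(r,R]$, the indices with $\sigma_i=s$ are consecutive. By \eqref{descent}, the corresponding steps have total length at most $\tau(s)$. Hence $\sigma_j\le r$ at some time $t_j\le\sum_{r<s\le R}\tau(s)$. Then $\sigma_i\le r$ for all $i\ge j$, and all these steps lie in $\X(2\rho(r))$. This proves the second bound.

To verify Definition \ref{sstab} for numbers $0<r_0<R_0$, let $R$ be the least scale with $R\ge2R_0$. Choose a scale $r\le R$ with $2\rho(r)\le r_0$, and take $M(R_0)=2\rho(R)$. Only finitely many scales occur in \eqref{cond}, so the resulting bound on $\dup$ is positive.
\end{proof}

Under exponential controllability, all the error terms enter linearly.

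\begin{corollary}\label{expo}
Let \eqref{sys} be GAC to $\A$. Suppose that, for initial states near $\A$, the bound in Definition \ref{gac} can be taken to be $C\da{\xi}e^{-\lambda t}$ with $\lambda>0$. Then there is a feedback with the following property. For each $R>0$ there are $c,C',\mu>0$ such that every $\pi$-solution with $\da{\xi}\le R$ and $\dup+\kappa+\|w\|\le c$ satisfies
\begin{equation}\label{iss}
\da{x(t)}\le C'\bigl(e^{-\mu t}\da{\xi}+\dup+\kappa+\|w\|\bigr),\qquad t\ge0.
\end{equation}
\end{corollary}

\begin{proof}
Lemma \ref{open} gives a profile in which $\tau(s)$, $\rho(s)/s$, and $\ve(s)/s$ are constant for small $s$. Take the feedback of Theorem \ref{main} with $\eta=1/2$, and fix a scale $R_0\ge2R$. There are positive constants such that $\tau(s)\le\tau_0$, $\rho(s)\le C_0s$, and $\min\{\ve(s),\delta(s)\}\ge c_0s$ for all scales $s\le R_0$. In particular, $r^-\ge r/(4C_0)$ for $r\le R_0$.

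Put $\omega=\dup+\kappa+\|w\|$. For a suitable constant $C_1$, condition \eqref{cond} holds for any pair of scales in $[C_1\omega,R_0]$. Take $c=R_0/C_1$. Let $r$ be the least scale with $r\ge C_1\omega$, and let $R_1\le R_0$ be the least scale with $R_1\ge\max\{r,2\da{\xi}\}$. Applying Theorem \ref{main} to the pairs $(2^{-j}R_1,R_1)$ with $2^{-j}R_1\ge r$, we get
\[
\da{x(t)}\le2C_0\max\{r,2^{-j}R_1\}\qquad\text{for }t\ge j\tau_0,\quad j=0,1,2,\dots
\]
Since $r\le2C_1\omega$ and $R_1\le\max\{r,4\da{\xi}\}$, this gives \eqref{iss} with $\mu=(\log2)/\tau_0$.
\end{proof}

\section{Illustration}\label{sec5}

We give three planar examples, each with $\A=\{0\}$ and $\U=\{-1,0,1\}$. Sampling with period $\delta$ means that $t_i=i\delta$.

The first example shows that the square in the classical bound reflects the behavior of the classical feedback. Consider
\[
\dot x_1=u-(1-u^2)x_1,\qquad\dot x_2=(2u^2-1)x_2.
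\]
The control $u=0$ gives $\dot x=-x$. Thus Corollary \ref{expo} applies, and $|x|^2$ is a control-Lyapunov function. Its quadratic inf-convolutions are multiples of $|x|^2$, so the rule of \cite{CLSS} selects a minimizer of $x\cdot f(x,u)$. If $\delta\le1$, $|x_1|=\delta/2$, and $x_2^2<\delta/8$, the only minimizer is $u=-\operatorname{sgn}x_1$. Start at $(\delta/2,\zeta)$ with $\zeta>0$ small. The samples of $x_1$ then alternate between $\pm\delta/2$, while $x_2=\zeta e^t$ grows until it reaches $\sqrt{\delta/8}$. This happens arbitrarily late as $\zeta\to0$. For this feedback, accuracy $r$ in Definition \ref{sstab} therefore requires $\delta\le8r^2$.

The second example shows that no controller can improve on the linear order in general. Consider
\begin{equation}\label{relay}
\dot x_1=u,\qquad\dot x_2=-g(x_2)+b|x_1|,
\end{equation}
where $0<b\le1$ and $g$ has Lipschitz constant $\ell$.

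\begin{proposition}\label{lower}
Suppose that $\ell\delta\le1/8$ and $0\le g(y_*)\le b\delta/8$. For every control that is constant on each interval $[i\delta,(i+1)\delta)$, the solution of \eqref{relay} from $(\delta/2,y_*)$ satisfies $x_2(i\delta)\ge y_*$ for all $i$.
\end{proposition}

\begin{proof}
The samples of $x_1$ lie in $\delta/2+\delta\mathbf Z$. Hence $\chi(t)=\min\{|x_1(t)|,\delta/2\}$ has integral at least $\delta^2/4$ over each step. Suppose that $x_2(i\delta)\ge y_*$. During the next step, $x_2$ dominates the solution of $\dot y=-g(y)+b\chi(t)$ with $y(i\delta)=y_*$. Gronwall's inequality gives $|y-y_*|\le\frac58b\delta^2e^{\ell\delta}\le b\delta^2$ on that step. Therefore
\[
y((i+1)\delta)-y_*\ge\frac{b\delta^2}4-\delta\left(\frac{b\delta}8+\ell b\delta^2\right)\ge0.\qedhere
\]
\end{proof}

For $g(y)=y$ and $b=1$, the system satisfies the hypotheses of Corollary \ref{expo}, since one can steer $x_1$ to zero and then set $u=0$. By Proposition \ref{lower}, an error of $\delta/8$ is unavoidable at any period $\delta\le1/8$. So the term $\dup$ in \eqref{iss} has the right order.

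To test the dependence on the margin while the scales stay fixed, let $\ell\ge2$ and $0<\nu\le1/256$, and take
\[
g(y)=\min\bigl\{y,\ \nu+\max\{\tfrac12-y,\ \ell(y-\tfrac12)\}\bigr\}.
\]
Then $g(1/2)=\nu$, $|g(y)|\ge\min\{|y|,\nu\}$, and $g(y)=y$ outside $[1/4,1]$. The system is again GAC.

It has a profile with $\rho(s)=4s$ and $\ve=\ve(s)=\min\{s,\nu\}/32$. To see this, sample $u=-\operatorname{sgn}x_1$ with period $\ve/2$. From $\X(s)$, the quantity $|x_1|$ falls to $\ve$ or less within time $2s$ and then stays at most $\ve$. During the first phase, $\frac d{dt}|x_2|\le-|g(x_2)|+s+\ve$. This gives $|x_2|\le s+2s(s+\ve)$ if $s\le1$, and $|x_2|\le2s$ if $s\ge1$. Afterward, $|x_2|$ decreases at a rate of at least $2\ve$ whenever $|x_2|\ge s/8$. So the state reaches $\X(s/4)$ in bounded time without leaving $\X(4s)$.

Apply Theorem \ref{main} with $r=1/32$ and $R=2$. It brings $\X(1)$ into $\X(1/4)$ for all partitions with $\dup\le c\nu$, where $c>0$ does not depend on $\nu$. For small $\nu$, Proposition \ref{lower} with $y_*=1/2$ shows that no controller does this with period $8\nu/b$. \emph{Thus the linear dependence on the margin in \eqref{delta} is optimal.}

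The exponent in \eqref{explicit} is optimal as well. In this example we can take $L=1+b$. Integrating $1/g$ gives open loop steering times $\tau(s)\le(1+1/\ell)\log(1/\nu)+O(1)$ on the scales in question. A sufficient period of order $e^{-\alpha L\tau}$ would thus be at least a constant times $\nu^{\alpha(1+b)(1+1/\ell)}$. For any $\alpha<1$, this contradicts the preceding paragraph once $b$ is small, $\ell$ is large, and $\nu\to0$.

The third example concerns observation errors. It is a rescaling of Artstein's circles \cite{A}, written in complex notation:
\begin{equation}\label{circles}
\dot z=u\,z^2/|z|,\qquad z\in\mathbf C,
\end{equation}
with right side zero at $z=0$. For $D>0$, the curve $z=D\sin\phi\,e^{\mathrm i\phi}$, $0<\phi<\pi$, is invariant. In the coordinate $\psi=\log\tan(\phi/2)$ on it, we have $\dot\psi=u$ and $|z|=D/\cosh\psi$. Moving away from $\psi=0$ gives $|z(t)|\le2|z(0)|e^{-t}$. The same bound is available on the conjugate curves and on the real axis, so Corollary \ref{expo} applies.

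\begin{proposition}\label{noise}
Let $0<\delta\le1/8$, $\bar e>0$, $\mu>0$, and $C'\ge1$. Suppose that a feedback for \eqref{circles}, sampled with period $\delta$, guarantees $|z(t)|\le C'e^{-\mu t}|z(0)|+r$ whenever $|z(0)|\le1$ and the observation errors are at most $\bar e$. Then $r\ge\min\{1,\bar e/\delta\}/(3C')$.
\end{proposition}

\begin{proof}
Use the curve with $D=\min\{1,\bar e/\delta\}$. The speed on it is at most $D$, so adjacent points of the lattice $\psi\in\delta\mathbf Z$ are at most $\bar e$ apart. Let $\Psi$ be the least positive lattice point with $\cosh\Psi\ge2C'$. Then $\cosh\Psi\le2C'e^\delta\le3C'$.

Suppose that the feedback has the same nonzero value at all lattice points of $[-\Psi,\Psi]$. Then the trajectory from one endpoint passes through $\psi=0$, which gives $D\le D/2+r$. Otherwise, the feedback vanishes at one of these points, or it has opposite nonzero values at two adjacent ones. In the first case, that point is an equilibrium. In the second, we can keep the state between the two points forever by reporting the appropriate one at each sampling time. Either way, $r\ge D/\cosh\Psi$.
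\end{proof}

For observation errors of small size $\bar e$, Corollary \ref{expo} with period $\sqrt{\bar e}$ gives the accuracy $O(\sqrt{\bar e})$. Balancing $\bar e/\delta$ against a sampling error $\sqrt\delta$ would give only $O(\bar e^{1/3})$. The exponent $1/2$ is the best possible for memoryless feedback in this class. Indeed, place \eqref{circles} and \eqref{relay}, with $g(y)=y$ and $b=1$, on two parallel planes in $\R^3$. On this manifold, Propositions \ref{lower} and \ref{noise} force $r\ge\sqrt{\bar e}/(8C')$ for all $\bar e\le1$ and all periods $\delta\le1/8$.

\section{Further Extensions}\label{sec6}

The disturbances in Theorem \ref{main} must be smaller than the margin. For control affine systems
\begin{equation}\label{affine}
f(x,u)=f_0(x)+G(x)u,\qquad\U=\R^l,
\end{equation}
actuator errors of any size can be tolerated \cite{MKS,MRS}. The next theorem is a first order counterpart of these input-to-state stabilization results.

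\begin{theorem}\label{actuator}
Let \eqref{affine} be GAC to $\A$. Fix a profile, a number $\eta\in(0,1)$, and a positive nondecreasing function $N$ on the scales. Let $\U_j(s)$ be the closed $jN(s)$-neighborhood of $\U(s)$, and compute $m$, $\Lambda$, and $\delta$ with $\U_2(s)$ in place of $\U(s)$. Then there is a feedback for which \eqref{cond} implies \eqref{concl}, for initial states in $\X(R/2)$, even when $k(y_i)$ in \eqref{closed} is replaced by $k(y_i)+\tilde u(t)$ with $\tilde u$ measurable and $\|\tilde u\|\le N(r^-)$.
\end{theorem}

\begin{proof}
Keep the sets $\W$ unchanged. In \eqref{witness} and \eqref{cara}, replace $\U(s)$ by $\U_1(s)$ and $F(x)$ by the convex hull $F_1(x)$ of $f(x,\U_1(s))$. Define $k$ as before.

Consider one step in the proof of Theorem \ref{main}, and let $\bar u$ be the mean of $\tilde u$ over it. The applied input lies in $\U_2(s)$. So the solution again stays within $a$ of $y_i$, and $|y_{i+1}-y_i|\le2mh\le a$. Since $f$ is affine in $u$, estimate \eqref{observed} holds with $f(y_i,k(y_i)+\bar u)$ in place of $f(y_i,k(y_i))$. By \eqref{lip}, the map $x\mapsto G(x)\bar u$ has Lipschitz constant $2\Lambda$. Writing $x=y_i$ and $x'=y_{i+1}$, we obtain
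\[
|x'-x-hf(x,k(x))-hG(x')\bar u|\le(1-\eta+3\eta/50)\ve h\le(1-\eta/2)\ve h.
\]
This replaces \eqref{step} in the proof of Lemma \ref{key}, and \eqref{move} has already been checked. The vector $\bar v$ in that proof still lies in $F(x')$, so $\bar v-G(x')\bar u\in F_1(x')$. Use this vector in place of $\bar v$ in \eqref{update}. The two new terms $hG(x')\bar u$ cancel in \eqref{balance}. The rest of both proofs is unchanged.
\end{proof}

Since $r^-\to\infty$ as $r\to\infty$, the choice $N(s)=s$ covers every bounded actuator error, with an ultimate bound that tends to zero with $\|\tilde u\|$.

\begin{remark}
The existence of a profile is also necessary for s-stabilizability, because the $\pi$-trajectories of an s-stabilizing feedback provide the steering controls in Lemma \ref{open}. In particular, Theorem \ref{main} does not require $\A$ to be weakly invariant.
\end{remark}

\begin{remark}
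The constant in \eqref{delta} must depend on the dimension. Consider $\dot x=-x+u$ on $\R^n$, $n\ge2$, with $\A=\{0\}$. Let $\U$ consist of the vectors $\mathbf e_j-\frac1n(1,\dots,1)$, where the $\mathbf e_j$ form the standard basis. Their mean is zero, so fast switching approximates $\dot x=-x$. Lemma \ref{open} then gives a profile with $\rho(s)=2s$, $\tau(s)=3$, and $\ve(s)=s/24$. The quantities $m(s)$ and $\Lambda(s)$ can be bounded independently of $n$. For any control sampled with period $\delta$, the solution from the origin satisfies
\[
|x(i\delta)|^2\ge\sum_{j=0}^{i-1}(1-e^{-\delta})^2e^{-2j\delta}-\frac1n\ \longrightarrow\ \tanh\frac\delta2-\frac1n\qquad(i\to\infty).
\]
For $\delta=4/n$, the limit is at least $1/(2n)$. So the accuracy $r=1/(2\sqrt n)$ cannot be reached with the period $\delta=16r^2=8r/\sqrt n$. A bound that is independent of the dimension, such as the aiming bound in Section \ref{sec2}, can therefore be no better than quadratic. The example also shows that the factor $n+1$ in \eqref{delta} cannot be replaced by $o(\sqrt n)$. We do not know the correct growth between these two.
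\end{remark}

\begin{remark}
If the period is fixed and known in advance, first order accuracy can be approached through numerical analysis. The Euler scheme for nonconvex Lipschitz inclusions converges with order one \cite{Sa}, sum-up rounding has order one for finitely many modes \cite{SBD}, and discretization errors can be compared with disturbances as in \cite{G}. Dynamic programming then leads to a controller designed for that period. Definition \ref{sstab} asks for more, since one feedback must handle all accuracies and steps of any unknown length, however short. Lemma \ref{key} meets this requirement because each error in its proof is proportional to the length of the step actually taken.
\end{remark}

\end{document}
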